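# Acceleration in Learning Deep Homogeneous Models: Layers Come Apart at Nesterov's Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Hu and Lee proved that gradient flow keeps the layers of a ReLU network balanced, and asked what remains true for accelerated methods. We study the flow $\ddot w+\frac rt\dot w\in-\partial L(w)$, which models Nesterov's method when $r=3$, and show that this standard value is exactly where balancedness breaks down. For networks of any depth and width, every $r>3$ gives convergence and approximate balancedness near every nondegenerate local minimum. At $r=3$, both fail at every such minimum that lies on a kink of the loss. With two layers, the imbalance is then unbounded from almost every nearby initialization. For one neuron and three data points we give a global analysis: the loss tends to its minimum, the squared norm of the first layer grows like $(\log t)^{3/4}$, and the second layer tends to zero. Finally, for one neuron with Gaussian inputs and random labels, we prove that with high probability every nonzero local minimum is nondegenerate and lies on a kink.

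## 1 Introduction

A feed-forward network computes
$$f_w(x)=W^{(N)}\phi\big(W^{(N-1)}\cdots\phi(W^{(1)}x)\cdots\big).$$
When $\phi$ is the ReLU, we can multiply the weights entering a neuron by $c>0$ and divide those leaving it by $c$ without changing $f_w$. Minimizers of the training loss $L$ therefore come in unbounded families, and a decreasing loss does not keep the weights bounded.

Du, Hu and Lee (2018) showed that gradient flow supplies the missing control. At each hidden neuron $j$ it conserves the *imbalance*
$$\Delta_j(w)=\|\text{weights into }j\|^2-\|\text{weights out of }j\|^2 .$$
For matrix factorization they showed that approximate conservation is enough to prove boundedness and convergence. The first open direction in their paper is to extend this picture to accelerated and adaptive methods.

The standard continuous-time model of acceleration (Su, Boyd and Candès, 2016) is
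$$\ddot w+\frac rt\,\dot w\in-\partial L(w),\qquad w(0)=w_0,\quad \dot w(0)=0. \tag{1}$$
Nesterov's method has friction $r=3$. Momentum is known to destroy exact conservation. For the purposes of optimization, however, a bounded error would do just as well. This leaves a quantitative question:

**How much friction is needed to keep the layers from drifting arbitrarily far apart?**

We show that, near nondegenerate minima, any $r>3$ is enough and $r=3$ is not. The change in imbalance is governed by $\int t\|\dot w\|^2dt$. Oscillations in a smooth bowl lose energy like $t^{-r}$, so there the integral converges for $r>2$. Oscillations across a kink of the loss lose energy only like $t^{-2r/3}$, so the integral diverges at $r=3$. Moreover, the position of a kink never depends on the output layer. The persistent oscillation therefore takes place in the lower layers and pushes the imbalance in one direction.

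We make this argument rigorous for arbitrary depth, width and number of kinks. We then find the order of divergence in an explicit example, from initializations that can be arbitrarily small and exactly balanced. Lastly, we show that the minima in question are the only nonzero ones in a natural random model.

### 1.1 Related Work

Kunin et al. (2021) and Tanaka and Kunin (2021) derived equations of motion for broken conservation laws under momentum. Identity (3) below is an instance of theirs. Marcotte, Gribonval and Peyré (2024) studied the exact conservation laws of momentum flows and found that none remains for ReLU networks. Yi and You (2026) classify exact laws for discrete heavy-ball and Nesterov steps. Papazov, Pesme and Flammarion (2024) computed how constant friction changes the limiting balancedness of diagonal linear networks. These works do not decide whether the imbalance of a ReLU network stays bounded under (1).

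For smooth convex functions with a minimizer, solutions of (1) converge when $r>3$ (Attouch et al., 2018). Convergence at the critical friction was settled positively by Jang and Ryu (2025) and Boţ, Fadili and Nguyen (2025). Our results show that ReLU networks separate these two cases. The exponent $2r/3$ comes from the convex theory (Attouch, Chbani and Riahi, 2019), and Apidopoulos, Aujol and Dossal (2018) showed that $|x|$ attains it.

The closest instability results concern the subgradient method with constant step size. Josz and Lai (2022) gave conditions under which it leaves a neighborhood of a non-strict local minimum, and Josz (2025) related this to conservation laws. We borrow their idea of using a broken conservation law as an increasing quantity. Their effect is caused by the step size, whereas ours occurs in continuous time. Our other tools are virial identities and adiabatic invariants from classical mechanics (see Bornemann, 1998).

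Laurent and von Brecht (2018) showed that, under the hinge loss, the non-flat local minima of ReLU networks are nondifferentiable. Section 4 gives a probabilistic counterpart for the square loss.

### 1.2 Paper Organization

Section 2 establishes the threshold for general networks. Section 3 treats the explicit example, and Section 4 treats generic and random data. Section 5 lists open questions. The appendices contain the remaining proofs.

### 1.3 Notation

Norms are Euclidean or Frobenius, "smooth" means $C^\infty$, and $\partial L$ is the Clarke subdifferential. We put $\gamma=r/t$. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $A\sim B$ if $A/B\to1$. The positive constants $c,C$ may change from line to line. Differential relations hold for almost every $t$.

## 2 The Critical Friction in Deep Neural Networks

### 2.1 Networks and Nondegenerate Minima

Consider a fully connected network with $N\ge2$ layers and $n$ hidden neurons. Each activation is ReLU, Leaky ReLU or linear. Let $L(w)=\sum_{i=1}^m\ell(f_w(x_i),y_i)$ with $\ell\ge0$ smooth. Dividing $L$ by $m$ would only change the unit of time in (1).

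A *solution* of (1) is a $C^1$ curve on $[0,\infty)$ with locally Lipschitz derivative that satisfies the inclusion almost everywhere. Solutions exist, by mollifying $L$ and passing to the limit. Our statements hold for every solution, so we do not need uniqueness.

The loss is a continuous selection of finitely many smooth functions, and two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence $\frac d{dt}L(w)=\langle G,\dot w\rangle$ for all $G\in\partial L(w)$, and
$$\frac d{dt}\Big(\tfrac12\|\dot w\|^2+L(w)\Big)=-\gamma\|\dot w\|^2. \tag{2}$$

Write $\Delta_j(w)=\langle w,A_jw\rangle$, where $A_j$ is diagonal with entries in $\{0,\pm1\}$, and let $\Delta=(\Delta_j)_{j\le n}$. The *rescalings* are the maps $e^{A(\lambda)}$ with $A(\lambda)=\sum_j\lambda_jA_j$. They preserve $L$, so $\langle G,A_jw\rangle=0$ for all $G\in\partial L(w)$. Thus, for any linear combination $Q$ of the $\Delta_j$, the function $Q(w(t))$ satisfies
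$$\ddot Q+\gamma\dot Q=2Q(\dot w). \tag{3}$$
For $r>1$, multiplying by $t^r$ and integrating gives
$$\int_0^{t_1}|\dot\Delta_j|\,dt\le\frac2{r-1}\int_0^{t_1}t\|\dot w\|^2dt. \tag{4}$$

A *preactivation* is the input to one hidden neuron on one training example, viewed as a function of $w$.

**Definition 2.1.** Let $\mathcal O$ be the set of rescalings of $w^*$, and let $L^*=L(w^*)$. We call $w^*$ a *nondegenerate minimum with $k\ge0$ kinks* if the following hold.

1. Every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight.
2. There are preactivations $z=(z_1,\dots,z_k)$ that vanish at $w^*$ and are smooth near $w^*$, with linearly independent gradients. Near $w^*$, the loss agrees with a smooth function on each closed orthant $\{\pm z_1\ge0,\dots,\pm z_k\ge0\}$.
3. Near $w^*$ we have $L(w)-L^*\ge c\big(\|z(w)\|+\operatorname{dist}(w,\mathcal O)^2\big)$.

So the loss grows linearly across the kinks and quadratically in the other directions, apart from rescalings. Section 4 shows that this is the generic behavior of strict minima of two-layer networks.

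### 2.2 The Threshold

**Theorem 2.1 (Balancedness above the threshold).** *Let $w^*$ be a nondegenerate minimum with $k$ kinks. Suppose that $r>3$, or that $k=0$ and $r>2$. Then every solution that starts sufficiently close to $w^*$ converges to a point of $\mathcal O$, and*
$$\sup_t\|\Delta(w(t))-\Delta(w_0)\|\le C\,(L(w_0)-L^*).$$

In particular, Nesterov's friction is locally safe at smooth nondegenerate minima, such as those of rank-one matrix factorization. Our main result is that a single kink reverses this conclusion. We say that a solution *slides* if $z(w(t))=0$ for all large $t$.

**Theorem 2.2 (Loss of balancedness at the threshold).** *Let $w^*$ be a nondegenerate minimum with $k\ge1$ kinks, and let $3-\frac1N<r\le3$. There is a neighborhood $U$ of $w^*$ with the following properties.*

1. *Every solution starting in $U$ either slides or has $\sup_t\|\Delta(w(t))\|=\infty$. No solution, wherever it starts, converges to $w^*$ without sliding.*
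2. *Suppose that the kinks belong to the first hidden layer, as they always do when $N=2$. Then $\sup_t\|\Delta(w(t))\|=\infty$ whenever $w_0\in U$ and $z(w_0)\ne0$.*
3. *Wherever the kinks are, for every $M$ there is a neighborhood $U_M$ of $w^*$ such that $\sup_t\|\Delta(w(t))\|>M$ whenever $w_0\in U_M$ and $z(w_0)\neq0$.*

The condition $z(w_0)\neq0$ excludes only a null set. Thus, at every nondegenerate minimum with a kink, the hypothesis $r>3$ of Theorem 2.1 cannot be weakened to $r\ge3$.

### 2.3 Proof of Theorems 2.1 and 2.2

Let $E=\frac12\|\dot w\|^2+L(w)-L^*$, which is nonincreasing by (2). We use four lemmas, proved in Appendix A. The first separates the directions along $\mathcal O$, the smooth directions, and the directions across the kinks.

**Lemma 2.1 (Coordinates).** *For each $\rho>0$, the set $\{w\in\mathcal O:\|\Delta(w)\|<\rho\}$ has a compact neighborhood $\mathcal N=\{\|s\|\le\rho,\ \|b\|+\|z\|\le\epsilon_\rho\}$ with smooth coordinates $q=(s,b,z)$ such that:*

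1. *$s=\Delta(w)+O(\|z\|)$, and $W^{(N)}$ depends only on $(s,b)$.*
2. *Where $z=0$, the gradients of the three groups of coordinates are mutually orthogonal.*
3. *$L-L^*=V+\psi$, where $V=\frac12\|b\|^2$ and $\psi\asymp\|z\|$.*
4. *Every subgradient $g$ of $L$ in these coordinates satisfies*
$$g_s=O(\|z\|),\qquad g_b=b+O(\|z\|),\qquad \langle g_z,z\rangle=\psi+O(\|z\|^2).$$

**Lemma 2.2 (Trapping).** *There is a closed, rescaling-invariant neighborhood $\mathcal T$ of $\mathcal O$ such that $L>L^*$ on $\mathcal T\setminus\mathcal O$ and each set $\mathcal T\cap\{\|\Delta\|\le M\}$ is compact. Solutions starting in a suitable neighborhood $U$ of $w^*$ stay in $\mathcal T$. Every bounded solution that eventually stays in $\mathcal T$ has $E\to0$.*

Let $B(q)$ be the Gram matrix of the gradients of the coordinates, and let $p=B^{-1}\dot q$ be the momentum. The kinetic energy is $T=\frac12\|\dot w\|^2=\frac12p^\top Bp$. For $\alpha\in\{s,b,z\}$ put $T_\alpha=\frac12p_\alpha^\top B_{\alpha\alpha}(s,b,0)p_\alpha$, and let $T_\parallel=T_s+T_b$. Lemma 2.1 gives
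$$T=T_\parallel+T_z+O(\|z\|\|p\|^2),\qquad \|\dot W^{(N)}\|^2\le2T_\parallel+O(\|z\|\|p\|^2). \tag{5}$$
For the second relation, note that the point with coordinates $(s,b,0)$ has the same output layer as $w$ and has squared speed $2T_\parallel+O(\|z\|\|p\|^2)$.

On a time interval $[t_0,t_1]$ define
$$I=\int tE\,dt,\qquad K_\parallel=\int tT_\parallel\,dt,\qquad K_\perp=\int tT_z\,dt,\qquad K=K_\parallel+K_\perp .$$

**Lemma 2.3 (Energy budget).** *Fix $\epsilon>0$. Suppose that $t_0$ is large enough, $E(t_0)$ is small enough, and the solution lies in $\mathcal N$ on $[t_0,t_1]$. Then*
$$I\le4K+t_0^2E(t_0),\qquad (r-2)K_\parallel+(r-3)K_\perp\le\epsilon I+t_0^2E(t_0).$$

**Lemma 2.4 (The oscillation persists).**

1. *A solution with $z(w_0)\ne0$ does not slide if it stays in $\mathcal N$ and $E(0)$ is small enough. If the kinks are in the first hidden layer, it suffices that the solution is bounded and stays in $\mathcal T$.*
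2. *Let $2<r\le3$. If a solution eventually stays in $\mathcal N$, has $E\to0$, and does not slide, then $\int^\infty tE\,dt=\infty$.*

*Proof of Theorem 2.1.* Take $\rho>\|\Delta(w^*)\|$. Under either hypothesis, $(r-2)K_\parallel+(r-3)K_\perp\ge cK$. Lemma 2.3, with $\epsilon$ small and $t_0$ fixed, therefore gives $I\le CE(0)$ for as long as the solution stays in $\mathcal N$. The interval $[0,t_0]$ contributes at most $t_0^2E(0)$ to $\int t\|\dot w\|^2dt$. By (4), the total variation of $\Delta$ is at most $CE(0)$.

We also have $\|b\|^2+\|z\|\le CE(0)$. So the solution never reaches the boundary of $\mathcal N$ if $w_0$ is close to $w^*$. Since $I$ is bounded, $E\to0$ and $(b,z)\to0$. Since $\Delta$ has finite variation, $s$ converges. ∎

*Proof of Theorem 2.2.* We first show that **every bounded solution that eventually stays in $\mathcal T$ slides**.

Suppose that one does not. By Lemma 2.2, $E\to0$, so the solution eventually stays in $\mathcal N$ for some $\rho$. By Lemma 2.4, $I\to\infty$ as $t_1\to\infty$. Lemma 2.3 then gives $K\asymp I$. It applies with every $\epsilon>0$, and changing $t_0$ changes the integrals only by constants. Its second inequality therefore yields
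$$K_\parallel\le(3-r+o(1))K.$$

Consider
$$D(w)=\sum_{h<N}\big(\|W^{(h)}\|^2-\|W^{(N)}\|^2\big)=\|w\|^2-N\|W^{(N)}\|^2 .$$
This is a linear combination of the $\Delta_j$. By (3), $\frac d{dt}(t\dot D+(r-1)D)=2tD(\dot w)$. Integrating and using (5), we find at time $t_1$ that
$$t\dot D+(r-1)D\ \ge\ 4(K-NK_\parallel)-o(K)\ \ge\ 4\big(1-N(3-r)-o(1)\big)K.$$
The right side tends to infinity because $r>3-1/N$. Since $D$ is bounded, this forces $\dot D\ge1/t$ for large $t$, which contradicts the boundedness of $D$.

In $\mathcal T$, bounded imbalance implies bounded weights, so part 1 follows. Part 2 follows from part 1 and Lemma 2.4(1). For part 3, take $\rho=M+1$. By compactness, $\mathcal T\cap\{\|\Delta\|\le M,\ L\le L^*+\epsilon\}\subset\mathcal N$ for small $\epsilon$. A solution that starts close to $w^*$ and keeps $\|\Delta\|\le M$ thus stays in $\mathcal N$ and slides. Lemma 2.4(1) then forces $z(w_0)=0$. ∎

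## 3 Nesterov's Flow Diverges for a Single ReLU Neuron

Theorem 2.2 is local and gives no rate. We now remove both restrictions in an example. Let $\phi$ be the ReLU and let $f_w(x)=a\,\phi(ux[1]+zx[2])$, so that $W^{(1)}=(u,z)$ and $W^{(2)}=a$. Take the loss $\frac12(f-y)^2$ on the examples $(e_1,1)$, $(e_2,-1)$ and $(-e_2,-1)$. Then
$$L=1+\tfrac12\big(a\phi(u)-1\big)^2+a|z|+\tfrac12a^2z^2 .$$
We have $L(0)=\frac32$. The global minimum value is $1$, and it is attained on the curve $\{au=1,\ a>0,\ z=0\}$.

**Theorem 3.1 (Order of divergence).** *There is an absolute constant $r_0<3$ with the following property. Let $r>r_0$, $a(0)>0$, $z(0)\ne0$ and $L(w_0)<L(0)$. Then every solution satisfies $L(w(t))-1\le t^{-2r/3+o(1)}$. If $r>3$, it converges. Otherwise*
$$\|W^{(1)}\|^2\asymp\frac1{\|W^{(2)}\|^2}\asymp\begin{cases}(\log t)^{3/4},&r=3,\\ t^{(3-r)/2},&r_0<r<3,\end{cases}$$
*as $t\to\infty$, with constants depending on the solution.*

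The hypotheses hold for all sufficiently small positive multiples of any point with $a>0$ and $u>|z|>0$. They therefore cover exactly balanced initializations. For a centered isotropic Gaussian initialization, they hold with probability tending to $1/8$ as the variance tends to zero.

Adding hidden layers of width one with positive weights produces a nondegenerate minimum with one first-layer kink. So Theorem 2.2(2) gives unbounded imbalance on this dataset at every depth.

**Proof sketch of Theorem 3.1.** The weight $z$ oscillates rapidly in the potential $a|z|$. If $e$ is its energy, then the action $e^{3/2}/a$ decays like $t^{-r}$. Near the curve $au=1$, the energy $e\asymp(ut^r)^{-2/3}$ acts as a potential for $u$. For large $u$ this gives
$$\ddot u+\frac rt\dot u\approx c\,t^{-2r/3}u^{-5/3},$$
and hence $u^{8/3}\asymp\int_1^t\tau^{1-2r/3}d\tau$. Appendix B gives the full proof, including control of the oscillation of $au-1$.

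## 4 Nondegenerate Kinks Are Typical

In this section the network is $f_w(x)=\sum_ja_j\phi(\langle u_j,x\rangle)$, with ReLU activation, inputs in $\mathbb R^d$, and loss $\frac12(f-y)^2$. We call a local minimum $w^*$ *strict up to rescaling* if every $a_ju_j\ne0$ and $L>L^*$ at all nearby points outside $\mathcal O$.

**Lemma 4.1.** *Suppose that every set of at most $d$ inputs is linearly independent. For label vectors outside a finite union of hyperplanes, every local minimum that is strict up to rescaling is nondegenerate. Its kinks are all the preactivations that vanish there.*

**Theorem 4.1 (Random labels).** *There are absolute constants $c,C>0$ with the following property. Let $m\ge Cd$, let $x_i\sim\mathcal N(0,I_d)$ and $y_i\sim\mathcal N(0,1)$ be independent, and let the network have one neuron. With probability at least $1-Ce^{-cd}$, every local minimum with $au\ne0$ is nondegenerate and has at least one kink. Global minima exist and are among these.*

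On such data, Theorem 2.2(2) applies at every nonzero local minimum. From almost every nearby initialization, the flow is unbounded for $r=3$. For each $r>3$, it converges from all sufficiently close initializations.

**Proof sketch of Theorem 4.1.** At a minimum without kinks, the neuron is the least squares fit to its own active set. A symmetry argument shows that, with high probability, every such fit has norm at least about $\sqrt d$. A spin glass estimate shows that no neuron correlates that well with the labels. The details are in Appendix C.

## 5 Conclusion and Future Work

Near nondegenerate minima, the balancedness of Du, Hu and Lee survives acceleration in approximate form for every friction above $3$. At friction $3$, it survives exactly at the minima without kinks. Two questions remain open.

**Weaker friction.** We claim nothing for $r\le3-1/N$ in general networks. There our estimates no longer show that the oscillation across the kinks outweighs the motion of the output layer.

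**Positive step sizes.** All our results are in continuous time. The period of the oscillation in Section 3 tends to zero, so any fixed step size eventually fails to resolve it. The discrete method beyond that time needs a separate analysis.

## References

- V. Apidopoulos, J.-F. Aujol, C. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.*, 2018.
- H. Attouch, Z. Chbani, J. Peypouquet, P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.*, 2018.
- H. Attouch, Z. Chbani, H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM: COCV*, 2019.
- F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Springer, 1998.
- R. I. Boţ, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.
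- W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017. arXiv:1512.08492.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. arXiv:1806.00900, 2018.
- U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. Preprint, 2025.
- C. Josz. Subdifferentiation with symmetry. arXiv:2509.11422, 2025.
- C. Josz, L. Lai. Sufficient conditions for instability of the subgradient method with constant step size. arXiv:2211.14852, 2022.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
- T. Laurent, J. von Brecht. The multilinear structure of ReLU networks. *ICML*, 2018.
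- S. Marcotte, R. Gribonval, G. Peyré. Keep the momentum: Conservation laws beyond Euclidean gradient flows. *ICML*, 2024.
- H. Papazov, S. Pesme, N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.
- W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 2016.
- H. Tanaka, D. Kunin. Noether's learning dynamics: Role of symmetry breaking in neural networks. *NeurIPS*, 2021.
- J. Yi, L. You. Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272, 2026.

# Appendix

## A Proofs for Section 2

We begin with the geometry of rescaling. For $w$ near $w^*$, let $\Phi_w(\lambda)=\frac12\|e^{A(\lambda)}w\|^2$. Its gradient is $\Delta(e^{A(\lambda)}w)$.

Set $\lambda=0$ at input and output nodes. Rescaling multiplies the weight of an edge $i\to j$ by $e^{\lambda_j-\lambda_i}$. Each hidden neuron $j$ lies on an input-output path of nonzero weights, and along some edge of that path $\lambda$ increases by at least $|\lambda_j|/N$. Hence $\Phi_w$ has a positive definite Hessian, and $\Phi_w(\lambda)\ge ce^{2\|\lambda\|_\infty/N}$. By convexity,
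$$\|\Delta(e^{A(\lambda)}w)\|\ge\frac{\Phi_w(\lambda)-\Phi_w(0)}{\|\lambda\|}\to\infty\qquad(\|\lambda\|\to\infty), \tag{6}$$
uniformly for $w$ near $w^*$. So $\lambda\mapsto\Delta(e^{A(\lambda)}w)$ is a diffeomorphism of $\mathbb R^n$, and $\mathcal O$ is a closed submanifold.

Rescaling multiplies each preactivation by a positive constant. Definition 2.1 therefore holds along $\mathcal O$, uniformly on compact subsets.

Let $\Sigma$ be a small closed ball centered at $w^*$ in the affine normal space of $\mathcal O$. Let $\mathcal M$ be the manifold $\{z=0\}$ near $\mathcal O$.

### A.1 Proof of Lemma 2.1

On $\Sigma\cap\mathcal M$, the loss is smooth and has a positive definite Hessian at $w^*$. The Morse lemma gives coordinates $b$ there with $L-L^*=\frac12\|b\|^2$. Extend $b$ to be constant under rescaling, and put $s=\Delta$. Then $(s,b)$ are coordinates on $\mathcal M$ near any compact part of $\mathcal O$. The gradient $2A_jw$ of $s_j$ is a rescaling direction, so it is orthogonal to the gradients of $b$.

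Extend $(s,b)$ off $\mathcal M$ by composing with the nearest-point projection onto $\mathcal M$. On $\mathcal M$, their gradients are tangent and those of $z$ are normal. This proves part 2.

Preactivations do not depend on $W^{(N)}$. Normal vectors therefore have no $W^{(N)}$ component, and the projection preserves $W^{(N)}$. It moves a point by $O(\|z\|)$, so part 1 follows.

On each closed orthant, $\psi=L-L^*-V$ is smooth and vanishes at $z=0$. It thus has the form $\sum_i|z_i|\beta_i(q)$ with smooth $\beta_i$. The growth condition gives $\beta_i(s,0,0)\ge c$, which proves part 3 for small $\epsilon_\rho$. The same formula gives part 4 for the gradient of the piece on each orthant containing $z$. Subgradients are convex combinations of these gradients. ∎

### A.2 Proof of Lemma 2.2

Let $\mathcal T$ be the set of rescalings of points of $\Sigma$. The map $(\lambda,w)\mapsto e^{A(\lambda)}w$ on $\mathbb R^n\times\Sigma$ is proper by (6), and it is a local diffeomorphism at interior points. Hence $\mathcal T$ is closed, and its boundary consists of rescalings of boundary points of $\Sigma$. Also, $\mathcal T\cap\{\|\Delta\|\le M\}$ is compact by (6).

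The growth condition gives $L>L^*$ on $\mathcal T\setminus\mathcal O$, and $L\ge L^*+c$ on the boundary of $\mathcal T$. By (2), solutions starting near $w^*$ cannot reach that boundary.

Near $w^*$ and off $\mathcal O$, Lemma 2.1 gives $\langle g_b,b\rangle+\langle g_z,z\rangle>0$. So, for small $\Sigma$, all critical points in $\mathcal T$ lie on $\mathcal O$.

Now take a bounded solution that eventually stays in $\mathcal T$. By (2), $\int_1^\infty\|\dot w\|^2dt/t<\infty$. Thus $\int_{t_i}^{t_i+1}\|\dot w\|^2dt\to0$ along some sequence $t_i\to\infty$. Since $\ddot w$ is bounded, $\dot w\to0$ uniformly on these intervals. Pass to a subsequence with $w(t_i)\to\bar w$, and integrate (1) over $[t_i,t_i+1]$. As $\partial L$ is upper semicontinuous with convex values, we get $0\in\partial L(\bar w)$. Hence $\bar w\in\mathcal O$ and $E(t_i)\to0$. By monotonicity, $E\to0$. ∎

### A.3 Proof of Lemma 2.3

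In $\mathcal N$ we have $E\asymp\|p\|^2+\|b\|^2+\|z\|$, and (1) takes the Hamiltonian form
$$\dot q=B(q)p,\qquad \dot p=-\gamma p-\partial_qT(q,p)-g. \tag{7}$$
Let $v_b=\langle b,p_b\rangle$ and $v_z=\langle z,p_z\rangle$. Both are $O(E)$. From (7) and Lemma 2.1,
$$\begin{aligned}\dot v_b&=2T_b-2V-\gamma v_b+O\big(E(\|b\|+\|p_b\|)\big),\\ \dot v_z&=2T_z-\psi-\gamma v_z+O(E\|z\|).\end{aligned} \tag{8}$$
Combining these with (2) and (5) gives
$$tE=t(T_s+2T_b+3T_z)-\frac d{dt}\Big[t\big(\tfrac12v_b+v_z\big)\Big]+O(E+tE^{3/2}),$$
$$\frac d{dt}\Big[t^2E+t(v_b+2v_z)\Big]=-2t\big[(r-1)T_s+(r-2)T_b+(r-3)T_z\big]+O(E+tE^{3/2}).$$
When $t_0$ is large and $E(t_0)$ is small, the error terms are an arbitrarily small multiple of $tE$.

Integrate the first identity. Its boundary term at $t_1$ is $O(t_1E(t_1))$, and monotonicity gives $t_1E(t_1)\le t_0E(t_0)+I/t_0$. This yields the first inequality of the lemma.

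In the second identity, the differentiated quantity lies between $0$ and $2t^2E$ for large $t$. Integrating yields the second inequality. ∎

### A.4 Proof of Lemma 2.4

Write $\xi=(s,b)$ and $H(\xi,p_\xi)=T_\parallel+V$. The energy across the kinks is
$$e=E-H=T_z+\psi+O(\|z\|\|p\|^2).$$
For small $E$ we have $e\asymp\|p_z\|^2+\|z\|$. So a solution slides exactly when $e$ eventually vanishes.

By (7) and Lemma 2.1,
$$\dot\xi=\partial_{p_\xi}H+O(\|z\|\|p\|),\qquad \dot p_\xi=-\gamma p_\xi-\partial_\xi H+O(e).$$
Since $\partial_\xi H=O(\sqrt E)$ and $\partial_{p_\xi}H=O(\|p_\xi\|)$, we get $\dot H=-2\gamma T_\parallel+O((\|p_\xi\|+E)e)$. Subtracting this from $\dot E=-2\gamma T$ gives
$$\dot e=-2\gamma(e-\psi)+O\big((\|p_\xi\|+E)e\big). \tag{9}$$

**Part 1.** By (9), $|\dot e|\le C(1+\gamma)e$. If $z(w_0)\ne0$, then $e>0$ for small positive $t$. Gronwall's inequality keeps it positive forever.

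If the kinks are in the first hidden layer, then $z$ is linear. Decompose $w=w_\parallel+w_\perp$ orthogonally, with $w_\parallel\in\ker z$. Rescalings are symmetric matrices preserving $\ker z$, so they commute with this decomposition. The following two facts, valid near $w^*$, therefore hold on every bounded part of $\mathcal T$:

- $L(w)-L(w_\parallel)\asymp\|w_\perp\|$.
- The component in $\ker z$ of any subgradient is $\nabla(L|_{\ker z})(w_\parallel)+O(\|w_\perp\|)$.

Consequently $e=\frac12\|\dot w_\perp\|^2+L(w)-L(w_\parallel)$ satisfies $\dot e=-\gamma\|\dot w_\perp\|^2+O(e)$. Gronwall's inequality applies again.

**Part 2.** Suppose that $\int^\infty tE\,dt<\infty$. We first show that $\|p_\xi\|$ is integrable.

We have $\dot p_s=-\gamma p_s+O(E)$, so
$$\frac d{dt}(t\|p_s\|)\le-(r-1)\|p_s\|+CtE.$$
Thus $\|p_s\|$ is integrable.

For $p_b$, let $F=T_b+V+\frac\gamma2v_b$, so that $F\asymp\|p_b\|^2+\|b\|^2$ for large $t$. Equation (7) gives $\frac d{dt}(T_b+V)=-2\gamma T_b+O(E\sqrt F)$. Together with (8), this gives $\dot F=-\gamma F+O(t^{-2}F+E\sqrt F)$. The function $\sqrt F$ is locally Lipschitz, and so
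$$\frac d{dt}(t\sqrt F)\le-\Big(\frac r2-1-o(1)\Big)\sqrt F+CtE.$$
Since $r>2$, the function $\sqrt F$ is integrable, and hence so is $\|p_\xi\|$.

Now put $\tilde e=e+\frac23\gamma v_z$. Since $v_z=O(e^{3/2})$, we have $\tilde e=(1+O(1/t))e$. By (8), $\dot v_z=2e-3\psi-\gamma v_z+O(Ee)$. When this is combined with (9), the terms in $\psi$ cancel:
$$\dot{\tilde e}=\Big(-\frac{2r}{3t}+O\big(\|p_\xi\|+E+t^{-2}\big)\Big)\tilde e.$$
The error is integrable, and $\tilde e>0$ for large $t$ because the solution does not slide. So $t^{2r/3}e$ has a positive limit. As $r\le3$, we get $E\ge e\ge ct^{-2}$, which contradicts $\int^\infty tE\,dt<\infty$. ∎

## B Proof for a Single Neuron (Theorem 3.1)

We have $L\ge\frac32$ if $a=0$, or if $a>0\ge u$. By (2), $a$ and $u$ therefore stay positive. Define
$$R=au-1,\quad S=\tfrac12(u^2-a^2),\quad P=a|z|,\quad \mu=u^2+a^2=2\sqrt{S^2+(1+R)^2}.$$
Then $\mu\dot u=u\dot S+a\dot R$ and $\mu\dot a=u\dot R-a\dot S$. With $T=\frac12\|\dot w\|^2$, the energy $E=T+L-1$ splits as
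$$E=\frac{\dot S^2}{2\mu}+F+e,\qquad F=\frac{\dot R^2}{2\mu}+\frac{R^2}2,\qquad e=\frac{\dot z^2}2+P+\frac{P^2}2 .$$
Since $R^2\le2E(0)<1$, we have $au\asymp1$, $\mu\ge c$ and $u/(a\mu)\le C$. The equations of motion give
$$\begin{aligned}\ddot R+\gamma\dot R&=-\mu R-\tfrac uaP(1+P)+2\dot a\dot u,\\ \ddot S+\gamma\dot S&=P(1+P)+\dot u^2-\dot a^2.\end{aligned} \tag{10}$$
For $v=z\dot z$ and $v_R=R\dot R/\mu=O(E)$, they give
$$\begin{aligned}\dot v&=\dot z^2-P(1+P)-\gamma v,\\ \dot v_R&=\dot R^2/\mu-R^2-\gamma v_R+O\big(|R|(T+P)\big).\end{aligned} \tag{11}$$

**Step 1: decay of the total energy.** Let $Y=v_R+C_1v$ with $C_1$ large. By (11), $\dot Y+\gamma Y\le CT-c(L-1)$. Hence
$$\frac d{dt}\frac Yt+(r+1)\frac Y{t^2}\le\frac{CT-c(L-1)}t .$$
For $t\ge1$ the ratio $Y/t$ is bounded, because $\dot w$ is bounded. The integral $\int_1^tY\tau^{-2}d\tau$ is bounded below, as one sees by integrating $v=\frac12\frac d{dt}z^2$ by parts. Also $\int_1^\infty T\,dt/t<\infty$ by (2). It follows that $\int_1^\infty E\,dt/t<\infty$, and so $E\to0$.

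Consequently $1/a\le Cu=o(t)$, and $\gamma|v|=\gamma P|\dot z|/a=o(E)$. Let $\tilde E=E+\gamma(\frac12v_R+\frac23v)$. Then $\tilde E=(1+o(1))E$, and (2) and (11) give
$$\dot{\tilde E}=-\gamma\Big(\frac{\dot S^2}\mu+F+\frac23e\Big)+o(\gamma E)\le-\Big(\frac23-o(1)\Big)\gamma\tilde E.$$
Thus $E\le t^{-2r/3+o(1)}$. If $r>3$, the speed is integrable and the solution converges.

From now on let $r_0<r\le3$, where $r_0=3-3\delta$ and $\delta>0$ is a small absolute constant. Write $\tilde O(t^{-k})$ for $O(t^{-k+C\delta})$ with an absolute constant $C$ in the exponent. Only finitely many such constants occur, and we choose $\delta$ so that each $C\delta<1/10$. Step 1 and the equations of motion give
$$a^{\pm1},u^{\pm1}=\tilde O(1),\qquad \dot w,R,\ddot a,\ddot R=\tilde O(t^{-1}),\qquad E,\ddot S=\tilde O(t^{-2}),\qquad v=\tilde O(t^{-1})\,e.$$

**Step 2: the oscillation across the kink.** Put $\kappa=\dot a/a$. Then
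$$\dot e=-\gamma\dot z^2+\kappa P(1+P).$$
So $|\dot e|\le2(\gamma+|\kappa|)e$. Since $e(0)>0$, the energy $e$ never vanishes. Substituting $\dot z^2=2e-2P-P^2$ into (11) gives
$$P=\tfrac23e-\tfrac13\dot v+\tilde O(t^{-2})\,e. \tag{12}$$
Therefore
$$\dot e=\tfrac23(\kappa-\gamma)e-\tfrac13(2\gamma+\kappa)\dot v+\tilde O(t^{-3})\,e.$$
Let $\tilde e=e+\frac13(2\gamma+\kappa)v=(1+\tilde O(t^{-2}))e$. Since $\dot\kappa=\tilde O(t^{-1})$, we get $\frac d{dt}\log\tilde e=\frac23(\kappa-\gamma)+\tilde O(t^{-2})$. Hence, for some $c_0>0$,
$$e\sim c_0\,a^{2/3}t^{-2r/3}. \tag{13}$$

**Step 3: the oscillation of $R$ is negligible.** Let $\mu_0=2\sqrt{1+S^2}$ and $\omega=\dot\mu_0/(2\mu_0)=2S\dot S/\mu_0^2$. Then $\mu-\mu_0$ and $\omega$ are $\tilde O(t^{-1})$, and $\dot\omega=\tilde O(t^{-2})$. We have the identities
$$\mu^2\dot a\dot u=2S\dot S\dot R+(1+R)(\dot R^2-\dot S^2),\qquad \mu\dot\mu=4S\dot S+4(1+R)\dot R .$$
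Differentiate $F$ using these and (10). The terms in $\dot R^3$ cancel, leaving
$$\dot F=(\omega-\gamma)\frac{\dot R^2}\mu-\dot R\Big[\frac{u}{a\mu}P+\frac{2(1+R)\dot S^2}{\mu^3}\Big]+\tilde O(t^{-4}).$$

Call a term *negligible* if it equals $\dot A+\tilde O(t^{-4})$ for some $A=\tilde O(t^{-3})$. Substitute (12) for $P$. Also substitute $\dot R^2/\mu=F+\frac12\dot v_R+\tilde O(t^{-3})$, which follows from (11). Besides $(\omega-\gamma)F$ and errors of size $\tilde O(t^{-4})$, three terms remain. Each is negligible after one integration by parts:

- $(\omega-\gamma)\dot v_R$, because $v_R$ and $\dot\omega-\dot\gamma$ are $\tilde O(t^{-2})$.
- $\frac u{a\mu}\dot R\dot v$, because $v=\tilde O(t^{-3})$ and $\ddot R=\tilde O(t^{-1})$.
- $\dot R\big[\frac{2u}{3a\mu}e+2(1+R)\dot S^2/\mu^3\big]$, because the bracket is $\tilde O(t^{-2})$ and its derivative is $\tilde O(t^{-3})$.

So $\frac d{dt}(F-A)=(\omega-\gamma)(F-A)+\tilde O(t^{-4})$ for some $A=\tilde O(t^{-3})$. The integrating factor $t^r\mu_0^{-1/2}$ gives $F=\tilde O(t^{-3})$. In particular, $\dot R=\tilde O(t^{-3/2})$.

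**Step 4: the drift.** Let $\zeta=\int_0^S(2\sqrt{1+\sigma^2})^{-1/2}d\sigma$, the arclength along $au=1$. Then $\ddot\zeta=\mu_0^{-1/2}(\ddot S-\omega\dot S)$. Step 3 gives $\dot u^2-\dot a^2=\omega\dot S+\tilde O(t^{-5/2})$. By (10) and (12),
$$\frac d{dt}\Big[t^r\big(\dot\zeta+\tfrac13\mu_0^{-1/2}v\big)\Big]=t^r\Big(\tfrac23\mu_0^{-1/2}e+\tilde O(t^{-5/2})\Big).$$
By (13), $\mu_0^{-1/2}e\ge ct^{-2-C\delta}$. This dominates the error, and after integration it also dominates the term $t^r\mu_0^{-1/2}v=\tilde O(1)$. Thus
$$t^r\dot\zeta\sim\tfrac23c_0\int_1^t\tau^{r/3}a^{2/3}\mu_0^{-1/2}\,d\tau. \tag{14}$$

In particular, $\zeta$ is eventually increasing. If it were bounded, (14) would give $\dot\zeta\ge ct^{1-2r/3}\ge c/t$, a contradiction. Hence $\zeta\to\infty$, and then $u\sim\zeta\sim\sqrt{\mu_0}\sim1/a$. For a fixed large $t_0$, relation (14) becomes
$$t^r\dot\zeta\asymp\int_{t_0}^t\tau^{r/3}\zeta^{-5/3}d\tau. \tag{15}$$

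Let $\Theta(t)=\int_1^t\tau^{1-2r/3}d\tau$. Since $\zeta$ is increasing, (15) gives $\dot\zeta\ge c\,\dot\Theta\,\zeta^{-5/3}$, and so $\zeta\ge c\,\Theta^{3/8}$. Substituting this bound back into (15) gives $\dot\zeta\le C\dot\Theta\,\Theta^{-5/8}$, and so $\zeta\le C\Theta^{3/8}$.

Finally, $|z|=P/a\to0$. Therefore $u^2+z^2\asymp a^{-2}\asymp\Theta^{3/4}$, which is the claim. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

At most $d-1$ inputs are orthogonal to $u_j^*\ne0$. So the vanishing preactivations have independent gradients, and conditions 1 and 2 of Definition 2.1 hold.

Put $v_j=|a_j|u_j$ and $h=v-v^*$. Near $w^*$ we have $\|h\|\asymp\operatorname{dist}(w,\mathcal O)$. Each vanishing preactivation is comparable to the linear form $\tilde z_{ij}(h)=\langle h_j,x_i\rangle$. The vector of predictions is $f^*+J(h)$, where $J$ is continuous and is linear on each orthant of $\tilde z$. Hence
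$$L-L^*=\langle f^*-y,J(h)\rangle+\tfrac12\|J(h)\|^2. \tag{16}$$
Local minimality makes the first term nonnegative for all $h$. Strictness gives $J(h)\ne0$ for $h\ne0$, and so $\|J(h)\|\ge c\|h\|$. It remains to bound the first term below by $c\|\tilde z\|$.

On $\mathcal Z=\ker\tilde z$ the first term is linear, so it vanishes there. Since $f^*=J(v^*)\in J(\mathcal Z)$, we conclude that $f^*=\Pi y$, where $\Pi$ is the orthogonal projection onto $J(\mathcal Z)$. Let $h^{ij}\in\mathcal Z^\perp$ be the basis dual to the $\tilde z_{ij}$. The first term of (16) equals
$$\sum_{ij}\big(\beta_{ij}^+\phi(\tilde z_{ij})+\beta_{ij}^-\phi(-\tilde z_{ij})\big),\qquad \beta^\pm_{ij}=-\langle y,(I-\Pi)J(\pm h^{ij})\rangle\ge0.$$

Each vector $(I-\Pi)J(\pm h^{ij})$ is nonzero, since otherwise $J$ would vanish somewhere on $\pm h^{ij}+\mathcal Z$. These vectors depend only on the inputs and on the signs of the $a_j^*$ and of the preactivations. They therefore belong to a finite list. If $y$ is orthogonal to no vector on that list, then all $\beta^\pm_{ij}>0$, as required. ∎

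### C.2 Proof of Theorem 4.1

We use the following consequence of Theorem 1 and Proposition 1 of Chen and Sen (2017).

**Fact.** *Let $\nu(q)=\sum_{j\ge2}c_jq^j$ be a polynomial with $c_j\ge0$, and let $h\ge0$. Let $Z$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\nu(\langle\theta,\theta'\rangle)$. If $\nu''(1)>\nu'(1)+h^2$, then*
$$\lim_{d\to\infty}d^{-1/2}\,\mathbb E\max_\theta\big(Z_\theta+h\sqrt d\,\theta[1]\big)<\sqrt{\nu'(1)+h^2}.$$

Their theorem expresses the limit as a minimum with a unique minimizer. The right side is the value of the best replica symmetric candidate, and their proposition says that this candidate is not the minimizer.

**Step 1: the inputs.** Let $X$ have rows $x_i$. For unit vectors with inner product $q$, Cho and Saul (2009) computed
$$2\,\mathbb E\,\phi(\langle\theta,x\rangle)\phi(\langle\theta',x\rangle)=\kappa(q):=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)}\pi .$$
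Fix a small absolute constant $\epsilon>0$. For $m\ge C_\epsilon d$, the following hold with probability at least $1-Ce^{-d}$:

- $\|X\|_{\rm op}\le2\sqrt m$.
- $\big|\frac2m\langle\phi(X\theta),\phi(X\theta')\rangle-\kappa(\langle\theta,\theta'\rangle)\big|\le\epsilon$ for all unit vectors $\theta,\theta'$.
- Every open half-space through the origin contains at least $d$ inputs, and any $d$ inputs are linearly independent.

The first is the standard bound for Gaussian matrices. The second follows from Bernstein's inequality on a net, extended to the sphere using the first. The third follows from the VC inequality and almost sure general position.

On this event the loss is coercive in $|a|u$, so it has a global minimum. Almost surely that minimum is below $L(0)$, because $\langle y,\phi(Xe_1)\rangle\ne0$. At any local minimum with $au\ne0$, the strictly active inputs span $\mathbb R^d$. By (16), the minimum is strict up to rescaling, and by Lemma 4.1 it is almost surely nondegenerate. It remains to exclude minima at which no preactivation vanishes.

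**Step 2: a minimum without kinks has large correlation.** For $S\subset\{1,\dots,m\}$ with $|S|\ge d$, let $\hat v_S$ be the linear least squares fit to the examples in $S$. Then $\|X_S\hat v_S\|^2$ has the $\chi_d^2$ distribution.

Consider a minimum without kinks, with active set $S$ and direction $\theta=u/\|u\|$. It satisfies $au=\hat v_S$. The numbers $\langle\hat v_S,x_i\rangle$ have the sign of $a$ on $S$ and the opposite sign off $S$. Moreover,
$$\frac{|\langle y,\phi(X\theta)\rangle|}{\|\phi(X\theta)\|}=\|X_S\hat v_S\|. \tag{17}$$

For fixed $S$, replace one example $(x_i,y_i)$ by $(-x_i,-y_i)$. This preserves the law of the data, the vector $\hat v_S$ and the norm $\|X_S\hat v_S\|$, and it reverses only the $i$-th sign. So the sign vector is uniform on $\{\pm1\}^m$ and independent of the norm.

Take a union bound over $S$ and the sign of $a$. For any fixed $c_1\in(0,1)$, the probability that some such minimum has (17) at most $(1-c_1)\sqrt d$ is bounded by
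$$2\cdot2^m\cdot2^{-m}\,\mathbb P\big(\chi_d^2\le(1-c_1)^2d\big)\le2e^{-cd}.$$

**Step 3: no neuron has large correlation.** We have $\kappa(q)=\sum_jc_jq^j$ with $c_j\ge0$. Also $\kappa(1)=\kappa'(1)=1$, and $\kappa''(q)=1/(\pi\sqrt{1-q^2})\to\infty$ as $q\to1$. Choose $j_0$ so that $\nu(q)=\sum_{2\le j\le j_0}c_jq^j$ has $\nu''(1)>1$, and put $h^2=1-\nu'(1)$. Since $1-q^j\le j(1-q)$ on $[-1,1]$,
$$1-\kappa(q)\le\nu(1)-\nu(q)+h^2(1-q).$$

Let $H_\theta=Z_\theta+h\langle g,\theta\rangle$, where $g$ is an independent standard Gaussian vector. The last inequality says that $2(1-\kappa(q))\le\mathbb E(H_\theta-H_{\theta'})^2$. Rotational invariance, the bound $\mathbb E\big|\|g\|-\sqrt d\big|=O(1)$, and the Fact give
$$\mathbb E\max H\le(1-4c_1)\sqrt d$$
for an absolute constant $c_1>0$ and all large $d$.

Condition on inputs satisfying Step 1, and let $Y_\theta=\sqrt{2/m}\,\langle y,\phi(X\theta)\rangle$. This Gaussian process satisfies
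$$\mathbb E(Y_\theta-Y_{\theta'})^2\le\min\big\{2(1-\kappa(q))+4\epsilon,\ 8\|\theta-\theta'\|^2\big\}\le\mathbb E(H_\theta-H_{\theta'})^2+6\sqrt\epsilon\,\|\theta-\theta'\|.$$

Let $B$ be an independent Lévy Brownian field, so that $\mathbb E(B_\theta-B_{\theta'})^2=\|\theta-\theta'\|$. Dudley's bound gives $\mathbb E\max B\le C\sqrt d$. The Sudakov–Fernique inequality, applied to $Y$ and $H+(6\sqrt\epsilon)^{1/2}B$, gives $\mathbb E\max Y\le(1-3c_1)\sqrt d$ for small $\epsilon$.

By Gaussian concentration and symmetry, $\max|Y|\le(1-2c_1)\sqrt d$ with probability at least $1-2e^{-cd}$. Since $\frac2m\|\phi(X\theta)\|^2\ge1-\epsilon$, the left side of (17) is then at most $(1-c_1)\sqrt d$ for every $\theta$.

Together with Step 2, this excludes minima without kinks, with probability at least $1-Ce^{-cd}$. Enlarging $C$ covers the remaining small values of $d$. ∎
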